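\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\begin{center}
\Large{The exact extent of the inefficiency of the principal eigenvector\\ of pairwise comparison matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The principal eigenvector of a pairwise comparison matrix is known to be weakly efficient, although another weight vector may dominate it. We strengthen this theorem to a complete description of the weight vectors that can dominate the eigenvector, for every size $n$ and every principal eigenvalue $\lambda$. In particular, a dominating vector changes no ratio of weights by a factor larger than $1+2(\lambda-n)/3$, and this bound is attained. We then classify the sign patterns of perturbations of a consistent matrix under which the eigenvector is always efficient. If only the perturbed positions are prescribed, efficiency is guaranteed if and only if they form a disjoint union of stars. Finally, the probability of inefficiency is determined asymptotically, both for small random errors and for large random matrices.

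\vspace{.5em}
\noindent\textit{Keywords}: multiple criteria analysis, pairwise comparison matrix, principal eigenvector, Pareto optimality, sign pattern, random matrix
\end{abstract}

\section{Introduction}

\subsection{Pairwise comparison matrices}

A positive $n\times n$ matrix $\A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$ is a \emph{pairwise comparison matrix}. These matrices form the set $PCM_n$, where $n\ge3$ throughout. Entry $a_{ij}$ is a judgment on the ratio of the weights of items $i$ and $j$, and $\A$ is \emph{consistent} if $a_{ij}=v_i/v_j$ for some positive vector $\mathbf v$. The eigenvector method of Saaty \cite{Saaty} estimates the weights by the positive solution of $\A\w=\lambda\w$. From now on, $\w$ denotes this principal right eigenvector and $\lambda$ the principal eigenvalue. We have $\lambda\ge n$, with equality exactly for consistent matrices, and $(\lambda-n)/(n-1)$ is Saaty's inconsistency index.

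\subsection{Efficiency of weight vectors}

\begin{definition}
Let $\x,\mathbf y$ be positive vectors. We say that $\x$ \emph{dominates} $\mathbf y$ if
\begin{equation}\label{eq:dom}
\left|a_{ij}-\frac{x_i}{x_j}\right|\le\left|a_{ij}-\frac{y_i}{y_j}\right|\qquad\text{for all } i\ne j,
\end{equation}
and at least one of the inequalities is strict. The dominance is \emph{internal} if, in addition, each $x_i/x_j$ lies in the closed interval between $a_{ij}$ and $y_i/y_j$. Vector $\mathbf y$ is \emph{efficient} if nothing dominates it, and \emph{weakly efficient} if no $\x$ makes all the inequalities \eqref{eq:dom} strict.
\end{definition}

Let $G(\A,\mathbf y)$ be the digraph on $\{1,\dots,n\}$ that has an arc $i\to j$ when $i\ne j$ and $y_i/y_j\ge a_{ij}$. Blanquero, Carrizosa and Conde proved the following criterion.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $\mathbf y$ is efficient if and only if $G(\A,\mathbf y)$ is strongly connected.
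\end{theorem}

It is convenient to work with the \emph{residual matrix} $\B\in PCM_n$, as Furtado and Johnson \cite{FJPerron} do:
\begin{equation}\label{eq:B}
b_{ij}=a_{ij}\frac{w_j}{w_i},\qquad \sum_{j=1}^n b_{ij}=\lambda\quad(i=1,\dots,n).
\end{equation}
Conversely, if $\B\in PCM_n$ has all row sums equal to $\lambda$ and $\w$ is any positive vector, then $[b_{ij}w_i/w_j]$ has principal eigenpair $(\lambda,\w)$. Multiplying $\A$ entrywise by a consistent matrix does not change $\B$.

In $G=G(\A,\w)$ there is an arc $i\to j$ exactly when $b_{ij}\le1$. Call a nonempty proper subset $T$ of $\{1,\dots,n\}$ \emph{closed} if
\[
b_{ij}>1\qquad\text{for all } i\in T,\ j\notin T.
\]
By Theorem \ref{thm:BCC}, the eigenvector is inefficient if and only if there is a closed set. Since $\B$ depends continuously on $\A$, the matrices with an inefficient eigenvector form an open subset of $PCM_n$.

\subsection{Efficiency of the principal eigenvector}

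The eigenvector can be inefficient \cite{BCC}, even at arbitrarily small inconsistency, as Boz\'oki \cite{Bozoki} showed. Our starting point is the general positive result of Boz\'oki and F\"ul\"op.

\begin{theorem}[{\cite[Section 3]{BF}}]\label{thm:BF}
For every $\A\in PCM_n$, vector $\w$ is weakly efficient.
\end{theorem}

Fernandes refined the row sum argument behind this theorem. She proved that $G$ has no source vertex \cite{FerConj}, as conjectured in \cite{FJPerron}, and that the source component of $G$ has at least three vertices \cite{FerCond}. These are qualitative statements: they do not limit the distance of a dominating vector from $\w$.

Efficiency itself is known for special perturbations of a consistent matrix. \'Abele-Nagy and Boz\'oki \cite{AB} proved it for one perturbed pair of entries, \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR} for two pairs, and Furtado and Johnson \cite[Theorem 25]{FJPerron} for one perturbed row and column. Three pairs can already cause inefficiency. Sufficient conditions for certain configurations of three or four pairs are given by Fernandes and Furtado \cite{FF}, Fernandes and Palheira \cite{FP}, Furtado and Johnson \cite{FJBlock}, and Fernandes \cite{FerConj}. The case $n=4$ is characterized in \cite{FJPerron}. That paper also reports the numerical observation that inefficiency quickly becomes rare as $n$ grows.

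\subsection{Results of the paper}

Boz\'oki and F\"ul\"op \cite[Section 6]{BF} asked how far an inefficient vector is from an efficient dominating one, when the eigenvector is efficient, and how often inefficiency occurs. We take up these questions, for the eigenvector, in this order.

Section \ref{sec:dom} contains the main result, Theorem \ref{thm:main}. It replaces Theorem \ref{thm:BF} by a necessary and sufficient condition on $(\lambda,\w,\x)$ for $\x$ to dominate the eigenvector $\w$ of some matrix with principal eigenvalue $\lambda$. The possible digraphs $G$ are determined as well. Section \ref{sec:pattern} finds all the perturbation patterns, with any number of perturbed entries, for which the word ``weakly'' can be deleted from Theorem \ref{thm:BF}. Section \ref{sec:prob} shows that the probability of inefficiency is asymptotically $c_n\sigma^{n-2}$ under lognormal errors of small size $\sigma$, and $e^{-(I+o(1))n}$ for large matrices with independent bounded entries. Both $c_n$ and $I$ are identified. Section \ref{sec:concl} lists what remains open.

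\section{The weight vectors that can dominate the principal eigenvector}\label{sec:dom}

For a positive vector $\x$, put $u_i=x_i/w_i$. To treat the two kinds of dominance together, let $\kappa=2$ for dominance and $\kappa=1$ for internal dominance.

\begin{lemma}\label{lem:dom}
Vector $\x$ dominates $\w$ (internally, if $\kappa=1$) if and only if $\mathbf u$ is not constant and
\begin{equation}\label{eq:domB}
b_{ij}\ge 1+\frac1\kappa\left(\frac{u_i}{u_j}-1\right)\qquad\text{whenever } u_i>u_j.
\end{equation}
\end{lemma}

\begin{proof}
The errors in positions $(i,j)$ and $(j,i)$ do not change if $u_i=u_j$. Let $t=u_i/u_j>1$ and $b=b_{ij}$. After division by $w_i/w_j$, inequality \eqref{eq:dom} in position $(i,j)$ reads $|b-t|\le|b-1|$, that is, $b\ge(1+t)/2$. This implies $b>2t/(1+t)$, hence $2/b-1<1/t<1$. Therefore $|1/b-1/t|<|1/b-1|$, so the error in position $(j,i)$ strictly decreases. Finally, the condition of internal dominance in these two positions is $t\le b$.
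\end{proof}

The next lemma is due to Fernandes \cite[Theorem 1]{FerCond}. We include the short proof.

\begin{lemma}\label{lem:three}
The complement $U$ of a closed set has at least three elements.
\end{lemma}

\begin{proof}
Let $i\in U$. We have $b_{ij}<1$ for $j\notin U$, and row $i$ of $\B$ has sum $\lambda\ge n$. Hence $b_{ij}>1$ for some $j\in U$. Repeating this step produces a cycle in $U$ along which the entries exceed $1$. By reciprocity, its length is at least three.
\end{proof}

The converse statements rest on a way to equalize row sums. Furtado and Johnson \cite[Theorem 16]{FJPerron} do this by adding a row and a column. We need to control the direction in which the entries move.

\begin{lemma}\label{lem:fill}
Let $\mathbf C\in PCM_n$ have row sums $r_i\le\lambda$, and let $f$ be a map of $\{1,\dots,n\}$ into itself with $f(f(i))\ne i$ for all $i$. One can add nonnegative numbers to the entries $c_{i,f(i)}$, and adjust their reciprocals, so that every row sum becomes $\lambda$.
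\end{lemma}

\begin{proof}
The pairs $\{i,f(i)\}$ are distinct and have two elements each. Adding $y_i$ to $c_{i,f(i)}$ for every $i$ gives the required row sums exactly when
\[
y_i=\lambda-r_i+\sum_{k:\,f(k)=i}\left(\frac1{c_{ki}}-\frac1{c_{ki}+y_k}\right),\qquad i=1,\dots,n.
\]
The right hand side maps the box $\prod_i\,[0,\lambda+\sum_k1/c_{ki}]$ continuously into itself. Brouwer's theorem provides a solution.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\lambda>n$, let $\w,\x$ be positive vectors, and put $u_i=x_i/w_i$. There is a matrix in $PCM_n$ with principal eigenpair $(\lambda,\w)$ for which $\x$ dominates $\w$ if and only if
\begin{itemize}
\item[(i)] $\mathbf u$ is not constant and takes its minimum in at least three coordinates, and
\item[(ii)] $\displaystyle\sum_{j=1}^n\left(\frac{\max_iu_i}{u_j}-1\right)\le2(\lambda-n)$.
\end{itemize}
The same holds for internal dominance with $\lambda-n$ on the right hand side of (ii). In that case the matrix can be chosen so that $\x$ is efficient.
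\end{theorem}

\begin{proof}
Necessity. By Lemma \ref{lem:dom}, the indices at which $\mathbf u$ is not minimal form a closed set, so Lemma \ref{lem:three} gives (i). Let $N$ be the set of indices at which $\mathbf u$ is maximal. Since $b+1/b\ge2$, the entries of $\B$ in $N\times N$ add up to at least $|N|^2$. Add the row sums \eqref{eq:B} over $i\in N$ and apply \eqref{eq:domB}:
\[
|N|\lambda\ \ge\ |N|^2+|N|\sum_{j\notin N}\left(1+\frac1\kappa\left(\frac{\max_iu_i}{u_j}-1\right)\right).
\]
Division by $|N|$ gives (ii) with right hand side $\kappa(\lambda-n)$.

Sufficiency. Renumber the items so that $u_1=u_2=u_3$ is the minimum. Define $\mathbf C\in PCM_n$ by $c_{ij}=1+(u_i/u_j-1)/\kappa$ for $u_i\ge u_j$. Its other entries are less than $1$, so (ii) shows that no row sum exceeds $\lambda$. Apply Lemma \ref{lem:fill} with
\[
f(1)=2,\quad f(2)=3,\quad f(3)=1,\quad f(i)=1\ \ (i\ge4),
\]
and call the result $\B$. Entries have decreased only in the first three rows, while $u_i>u_j$ implies $i\ge4$. Thus \eqref{eq:domB} holds, and $\A=[b_{ij}w_i/w_j]$ is the required matrix.

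Let $\kappa=1$. The arcs of $G(\A,\x)$ are given by $u_i/u_j\ge b_{ij}$. Since $b_{12},b_{23},b_{31}\ge1$, this digraph contains the cycle $1\to3\to2\to1$. For $i\ge4$ we have $b_{i2}=u_i/u_2$, so it contains both $i\to2$ and $2\to i$. By Theorem \ref{thm:BCC}, $\x$ is efficient.
\end{proof}

Condition (i) contains Theorem \ref{thm:BF}, the consistent case being trivial. Condition (ii) limits the size of every possible improvement.

\begin{corollary}\label{cor:bound}
If $\x$ dominates the principal eigenvector $\w$, then
\begin{equation}\label{eq:bound}
\frac{x_i/x_j}{w_i/w_j}\le1+\frac23(\lambda-n)\qquad\text{for all } i,j.
\end{equation}
For internal dominance, $2/3$ can be replaced by $1/3$. Both bounds are attained for every $n\ge4$ and $\lambda>n$, the second one by an efficient $\x$.
\end{corollary}

\begin{proof}
By (i), at least three terms of the sum in (ii) equal $\max_iu_i/\min_iu_i-1$. For equality, apply Theorem \ref{thm:main} to $\mathbf u=(1,1,1,t,\dots,t)$ with $t=1+\kappa(\lambda-n)/3$.
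\end{proof}

In particular, if $w_j/w_i>1+2(\lambda-n)/3$, then every dominating vector still ranks $j$ above $i$.

\begin{remark}
Adding the row sums of $\B$ gives $n(\lambda-n)=\sum_{i<j}(b_{ij}+1/b_{ij}-2)$. So for fixed $n$ and $\lambda\to n$, the largest relative error of the eigenvector has exact order $\sqrt{\lambda-n}$. By \eqref{eq:bound}, passing to a dominating vector changes the relative errors only by $O(\lambda-n)$.
\end{remark}

\begin{example}
The first example of \cite{BF} is
\[
\A=\begin{pmatrix}1&1&4&9\\1&1&7&5\\1/4&1/7&1&4\\1/9&1/5&1/4&1\end{pmatrix},\qquad
\w\approx\begin{pmatrix}0.404518\\0.436173\\0.110295\\0.049014\end{pmatrix},\qquad\lambda\approx4.2594.
\]
The linear program of \cite{BF} returns an internally dominating vector with $\mathbf u\approx(1.0783,1,1,1)$. The bound of Corollary \ref{cor:bound}, computed from $\lambda$ alone, is about $1.0865$.
\end{example}

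Fernandes \cite[Theorem 2]{FerConj} found the condition in the next theorem to be necessary. Lemma \ref{lem:fill} shows that there is no further restriction on $G$, at any level of inconsistency.

\begin{theorem}\label{thm:digraph}
Let $\lambda>n$, and let $\Gamma$ be a loopless digraph on $\{1,\dots,n\}$ with at least one arc between any two vertices. Then $\Gamma=G(\A,\w)$ for some $\A\in PCM_n$ with principal eigenvalue $\lambda$ if and only if each vertex $i$ has an incoming arc $j\to i$ whose reverse is not in $\Gamma$.
\end{theorem}

\begin{proof}
Necessity. Each row of $\B$ has sum greater than $n$, so it has an entry $b_{ij}>1$.

Sufficiency. Define $\mathbf C\in PCM_n$ by $c_{ij}=\lambda/n$ if $j\to i$ is the only arc between $i$ and $j$, and $c_{ij}=1$ if both arcs are present. Its row sums are at most $\lambda$. Choose $f(i)$ with $c_{i,f(i)}>1$ and apply Lemma \ref{lem:fill}. The resulting matrix has a constant eigenvector, and its entries compare with $1$ exactly as those of $\mathbf C$ do. Hence its digraph is $\Gamma$.
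\end{proof}

\section{The perturbation patterns that force efficiency}\label{sec:pattern}

A \emph{pattern} $H$ is a simple graph on $\{1,\dots,n\}$ with an orientation of its edges. We write $i\succ j$ for an edge oriented from $i$ to $j$, and call $j$ a \emph{successor} of $i$. The word ``arc'' is reserved for $G$. A vertex $i$ is a \emph{top} if there is no $k\succ i$, a \emph{bottom} if it has no successor, and a \emph{leaf} if it has exactly one neighbour. The words ``connected'', ``forest'' and ``star'' refer to the unoriented graph. A single vertex counts as a star.

\begin{definition}
A matrix $\A\in PCM_n$ \emph{has pattern} $H$ if there is a positive vector $\mathbf v$ such that $a_{ij}>v_i/v_j$ for $i\succ j$, and $a_{ij}=v_i/v_j$ for nonadjacent $i,j$. Pattern $H$ \emph{forces efficiency} if every matrix with pattern $H$ has an efficient principal eigenvector.
\end{definition}

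\begin{theorem}\label{thm:pattern}
Let $n\ge4$. A pattern $H$ forces efficiency if and only if it is a directed cycle through all $n$ vertices, or it has the following three properties:
\begin{itemize}
\item[(a)] $H$ is a forest;
\item[(b)] if a vertex has at least two successors, then all its successors are leaves;
\item[(c)] if $H$ is connected and has an edge from a top to a bottom, then $H$ is a star.
\end{itemize}
\end{theorem}

\subsection{Sufficiency}

We may assume $\mathbf v=(1,\dots,1)^\top$. Normalize $\w$ by $\sum_iw_i=\lambda$, and put
\[
z_i=\lambda(w_i-1)=\sum_j(a_{ij}-1)w_j .
\]
For an edge $i\succ j$, define the positive numbers
\[
g_{ij}=(a_{ij}-1)w_j=b_{ij}w_i-w_j,\qquad h_{ij}=(1-a_{ji})w_i=w_i-\frac{w_j}{b_{ij}}=\frac{g_{ij}}{b_{ij}}.
\]
Then
\begin{equation}\label{eq:balance}
z_i=\sum_{j:\,i\succ j}g_{ij}-\sum_{k:\,k\succ i}h_{ki}.
\end{equation}
Thus $z_i\ge0$ at a top and $z_i\le0$ at a bottom. For distinct nonadjacent $i,j$, digraph $G$ has the arc $i\to j$ exactly when $z_i\ge z_j$.

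Call an edge $i\succ j$ \emph{weak} if $b_{ij}<1$. If the edge is not weak, then $j\to i$ is an arc and $g_{ij}\ge h_{ij}$. If it is weak, then
\begin{equation}\label{eq:weak}
0<g_{ij}<h_{ij}<w_i-w_j=\frac{z_i-z_j}{\lambda}.
\end{equation}
Suppose that $i\succ j$ is weak and $j$ is the only successor of $i$. Then $z_i\le g_{ij}$, and \eqref{eq:weak} gives $(\lambda-1)z_i<-z_j$ and $z_j<z_i$. These two inequalities and \eqref{eq:weak} imply
\begin{equation}\label{eq:weak1}
z_j<0,\qquad z_i<\frac{-z_j}{\lambda-1},\qquad h_{ij}<\frac{-z_j}{\lambda-1}.
\end{equation}

\begin{lemma}\label{lem:reach}
If $H$ satisfies (a) and (b), then for every edge $i\succ p$ there is a directed path from $p$ to $i$ in $G$.
\end{lemma}

\begin{proof}
\emph{Case 1: $p$ is the only successor of $i$.} We may assume that the edge is weak. Then $\A$ is inconsistent, so $\lambda>n$. Put $\theta=-z_p/(\lambda-1)$. By \eqref{eq:weak1}, $\theta>0$ and $z_i<\theta$.

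Every vertex $k\ne p$ with a chain $k\succ\dots\succ p$ has only one successor. Otherwise the second vertex of the chain would be a leaf by (b). It would then be $p$, and its only neighbour $k$ would be $i$, contrary to the assumption of this case.

Let $S$ consist of $p$ and the vertices joined to $p$ by such a chain without weak edges. Every vertex of $S$ can be reached from $p$ in $G$. Let $d_k$ be the number of weak edges entering $k$. Add the equations \eqref{eq:balance} over $S$. An edge that enters a vertex of $S$ and is not weak starts in $S$, and it contributes $g-h\ge0$ to the sum. Estimating the weak edges by \eqref{eq:weak1}, we obtain $\sum_{k\in S}z_k\ge\sum_{k\in S}d_kz_k/(\lambda-1)$, that is,
\[
\sum_{k\in S}(\lambda-1-d_k)z_k\ge0 .
\]
All the coefficients lie between $0$ and $\lambda-1$. If $z_k\le\theta$ held for every $k\in S\setminus\{p\}$, then the left hand side would be at most
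\[
(|S|-1)(\lambda-1)\theta-(\lambda-1-d_p)(\lambda-1)\theta=(\lambda-1)\theta\,(|S|+d_p-\lambda).
\]
This number is negative: the $d_p$ weak edges entering $p$ start outside $S$, so $|S|+d_p\le n<\lambda$. Hence some $k\in S\setminus\{p\}$ has $z_k>\theta>z_i$. The set $S$ is connected in the forest $H$ and $i\notin S$, so $p$ is the only neighbour of $i$ in $S$. Therefore $k\to i$ is an arc, and it completes the path.

\emph{Case 2: $i$ has $s\ge2$ successors.} They are leaves. Let $\ell$ be one with the smallest $z_\ell$. Every other successor has an arc to $\ell$, so it suffices to show that $i\succ\ell$ is not weak. For a successor $j$ we have $z_j=-h_{ij}=w_j/b_{ij}-w_i<0$. Hence $i\succ j$ is weak exactly when $z_j>w_j-w_i$, that is, when $(\lambda-1)z_j>-z_i$. If $i\succ\ell$ were weak, then all $s$ edges would be weak, and $z_i>0$. Then \eqref{eq:balance} and \eqref{eq:weak} would give the contradiction
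\[
z_i\le\sum_{j:\,i\succ j}g_{ij}<\frac s\lambda\left(z_i+\frac{z_i}{\lambda-1}\right)=\frac{s}{\lambda-1}\,z_i\le z_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:pattern}]
Let $H$ be a directed cycle through all vertices. A weak edge $i\succ j$ would satisfy
\[
0<z_i-z_j\le g_{ij}+h_{ij}<2(z_i-z_j)/\lambda
\]
by \eqref{eq:balance} and \eqref{eq:weak}, which is impossible. So $G$ contains the reversed cycle and is strongly connected.

Now assume (a)--(c). By Lemma \ref{lem:reach}, every vertex reaches in $G$ a top of its own component, and is reached from a bottom of its own component. Moreover, $G$ has an arc from each top to each other vertex that is a bottom and not adjacent to it. If $H$ is disconnected, it follows that every vertex reaches all vertices of all other components. Hence $G$ is strongly connected. The same facts give strong connectivity if $H$ is connected and has no edge from a top to a bottom.

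In the remaining case $H$ is a star on all $n$ vertices. Change the coordinate of $\mathbf v$ at its centre so that one of the perturbed entries equals the corresponding ratio. Then $\A$ has a pattern consisting of a smaller star and isolated vertices, and this case has just been settled.
\end{proof}

\subsection{Necessity}

Inefficiency is an open condition. Consequently, if $H$ forces efficiency, then so does every pattern obtained from $H$ by deleting edges. We exclude some basic patterns with the help of a limit argument.

\begin{lemma}\label{lem:limit}
Let $\A(t)\in PCM_n$, let $\mathbf y(t)$ be positive vectors, and put $m_{ij}=a_{ij}y_j/y_i$. Suppose that $[m_{ij}]/t$ tends, as $t\to\infty$, to a row stochastic matrix $\mathbf P$ in which some index can be reached from all indices along positive entries. If there is an $\ell$ with $\liminf m_{\ell j}>1$ for all $j\ne\ell$, then the eigenvector of $\A(t)$ is inefficient for large $t$.
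\end{lemma}

\begin{proof}
The principal eigenvector of $[m_{ij}]$ is $\xi=(w_i/y_i)_i$; normalize it to have sum $n$. As $\lambda$ lies between the extreme row sums, $\lambda/t\to1$. So every limit point $\xi^*$ of $\xi$ satisfies $\mathbf P\xi^*=\xi^*$. The maximum and the minimum of $\xi^*$ propagate along positive entries of $\mathbf P$ to the common index, hence $\xi^*=(1,\dots,1)^\top$. Thus $b_{ij}/m_{ij}=\xi_j/\xi_i\to1$, and $\{\ell\}$ is closed for large $t$.
\end{proof}

\begin{lemma}\label{lem:bad}
For $n\ge4$, none of the following patterns forces efficiency. Vertices not mentioned are isolated.
\begin{enumerate}
\item A directed cycle of length less than $n$.
\item $1\succ2\succ3$ and $1\succ3$.
\item $2\succ1$ and $2\succ3\succ4$.
\item $1\succ2$, $3\succ2$ and $3\succ4$.
\item A tree on all $n$ vertices that is not a star, has all its edges oriented towards a root $c$, and has a leaf $\ell$ adjacent to $c$.
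\end{enumerate}
\end{lemma}

The first pattern goes back to \cite{Bozoki}, and the next three are among the triple perturbations studied in \cite{FF,FP,FJBlock}. We give constructions that work for every $n$.

\begin{proof}
Throughout, $a_{ij}=1$ for nonadjacent $i,j$.

1. Put $a_{ij}=2$ on the edges. By symmetry, $\w$ has a constant value $\alpha$ on the cycle and a constant value $\beta$ outside it. The eigenvalue equations give $\lambda\alpha=\sum_iw_i+\alpha/2$ and $\lambda\beta=\sum_iw_i$. So $\alpha>\beta$, and the isolated vertices form a closed set.

In the other cases we apply Lemma \ref{lem:limit}. In cases 2--4, index $j$ runs over the isolated vertices, $y_j=1$, and all nonzero entries of $\mathbf P$ are listed.

2. Take
\[
(y_1,y_2,y_3)=\Big(t,\frac12,\frac{n-3}t\Big),\qquad a_{12}=2,\quad a_{23}=\frac t{n-3},\quad a_{13}=\frac{t^3}{n-3}.
\]
Then $p_{13}=p_{21}=p_{j1}=1$ and $p_{3j}=1/(n-3)$, so all indices reach $1$. Also $m_{21}=t$ and $m_{23}=m_{2j}=2$, so $\ell=2$ works.

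3. Take
\[
(y_1,\dots,y_4)=\Big(\frac12,t,1,1\Big),\qquad a_{21}=2,\quad a_{23}=t^2,\quad a_{34}=t.
\]
Then $p_{12}=p_{23}=p_{34}=p_{42}=p_{j2}=1$, so all indices reach $2$. Also $m_{12}=t$ and $m_{13}=m_{14}=m_{1j}=2$, so $\ell=1$ works.

4. With $q=n-7/2$, take
\[
(y_1,\dots,y_4)=\Big(1,\frac qt,t,\frac{n-3}t\Big),\qquad a_{12}=2,\quad a_{32}=\frac{t^2}{2q},\quad a_{34}=\frac{t^3}{n-3}.
\]
Then $p_{13}=p_{34}=p_{j3}=1$, $p_{21}=1/(2q)$, $p_{2j}=1/q$ and $p_{41}=p_{4j}=1/(n-3)$, so all indices reach $3$. Also $m_{21}=t/(2q)$, $m_{23}=2$, $m_{24}=(n-3)/q>1$ and $m_{2j}=t/q$, so $\ell=2$ works.

5. Let $d\ge1$ be the number of vertices at distance at least two from $c$. Take $y_c=2d/t$, $y_\ell=1$, and $y_i=2$ otherwise. Put $a_{ik}=ty_i/y_k$ for $i\succ k$. Then $p_{ik}=1$ for $i\succ k$, and $p_{ck}=1/d$ for the $d$ distant vertices $k$. The other entries of $\mathbf P$ vanish, and all indices reach $c$. Finally, $m_{\ell c}=t$ and $m_{\ell k}=2$ for $k\ne\ell,c$.
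\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:pattern}]
Let $H$ force efficiency. If $H$ contains a directed cycle, then this cycle has length $n$ by pattern 1. There is no further edge, since a chord would create a shorter directed cycle.

Suppose that $H$ has no directed cycle. If a vertex has two successors and one of them has another neighbour, then $H$ contains pattern 2, 3 or 4, up to renumbering. Hence (b) holds. A cycle that is not directed has a vertex with two successors on the cycle, contrary to (b). Hence (a) holds.

Assume that (c) fails, and let $\ell\succ c$ join a top to a bottom. Then $\ell$ is a leaf, for otherwise (b) would make $H$ a star. We claim that all edges point towards $c$. If not, choose an edge $i\succ k$ pointing away from $c$, with $i$ as close to $c$ as possible. Then $i\ne c$, and the next vertex on the way from $i$ to $c$ is a second successor of $i$. By (b) this successor is a leaf, so it is $c$, and its only neighbour $i$ is $\ell$. This is impossible because $\ell$ is a leaf. Thus $H$ is pattern 5, a contradiction.
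\end{proof}

\begin{corollary}\label{cor:stars}
Let $F$ be a simple graph on $n\ge4$ vertices. The following are equivalent.
\begin{itemize}
\item[(1)] Every $\A\in PCM_n$ that agrees with some consistent matrix outside the edges of $F$ has an efficient principal eigenvector.
\item[(2)] Every component of $F$ is a star.
\end{itemize}
\end{corollary}

\begin{proof}
Every orientation of a subgraph of a disjoint union of stars satisfies (a)--(c). Any other graph contains a triangle or a path with three edges, which can be oriented as pattern 2 or 3 of Lemma \ref{lem:bad}.
\end{proof}

One edge, two edges and a single star give the theorems of \cite{AB}, \cite{ABR} and \cite[Theorem 25]{FJPerron}, respectively. Corollary \ref{cor:stars} shows exactly how far statements of this form can be extended.

\section{The probability that the principal eigenvector is inefficient}\label{sec:prob}

\subsection{Small errors}

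\begin{theorem}\label{thm:small}
Fix $n\ge4$ and a positive vector $\mathbf v$. Let $a_{ij}=(v_i/v_j)e^{\sigma\delta_{ij}}$ for $i<j$, where the $\delta_{ij}$ are independent standard normal variables. As $\sigma\to0^+$, the probability that the eigenvector is inefficient is $(c_n+o(1))\sigma^{n-2}$, where
\[
c_n=\frac{n\sqrt{n-1}}{(n-2)!}\left(\frac{2}{\pi n(n-1)}\right)^{(n-2)/2}\frac{\Gamma(d/2+n-2)}{\Gamma(d/2)},\qquad d=\binom{n-2}2 .
\]
In particular, $c_4=\sqrt3/(4\pi)$.
\end{theorem}

\begin{proof}
Equip the skew-symmetric matrices with the norm $|Z|^2=\sum_{i<j}z_{ij}^2$. Let $\mathcal Z$ be the subspace with zero row sums. Its orthogonal complement consists of the matrices $[s_i-s_j]$. For $Z\in\mathcal Z$, let $\Phi(Z)$ be the entrywise logarithm of the residual matrix of $[e^{z_{ij}}]$. Our random matrix has $[\log b_{ij}]=\Phi(\sigma Z)$, where the projection $Z$ of the skew-symmetric matrix $[\delta_{ij}]$ is a standard Gaussian element of $\mathcal Z$.

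\emph{Expansion of $\Phi$.} Write $\Phi(Z)_{ij}=z_{ij}+\varphi_j-\varphi_i$, where $\varphi_i=\log w_i$ and $\sum_i\varphi_i=0$. Since the principal eigenvalue is simple, $\varphi$ is analytic in $Z$. Differentiating $\sum_je^{\Phi(Z)_{ij}}=\lambda$ at $Z=0$ gives $-n\varphi_i'=\lambda'$ for every $i$, so $\varphi'=0$. (This is the known first order agreement of the eigenvector with the row geometric mean; see \cite{GR}.) Hence $\Phi(Z)=Z+Q(Z)+O(|Z|^3)$ near $0$, with a skew-symmetric $Q$ that is homogeneous of degree two. The second order terms $\sum_jQ(Z)_{ij}+\frac12\sum_jz_{ij}^2$ of the row sums do not depend on $i$. Averaging them over $i$ gives
\begin{equation}\label{eq:Q}
\sum_jQ(Z)_{ij}=\frac{|Z|^2}{n}-\frac12\sum_jz_{ij}^2 .
\end{equation}
From $w_i/w_j\le\max_ka_{ik}/a_{jk}$ we get $|\varphi_i-\varphi_j|\le2|Z|$. Together with the expansion, this yields a constant $C$ such that
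\begin{equation}\label{eq:global}
|\Phi(Z)-Z|\le C|Z|^2\qquad\text{for all } Z\in\mathcal Z.
\end{equation}

\emph{A fixed set $T$.} For a nonempty proper subset $T$, let $R$ take a matrix to its block $T\times T^c$. It maps $\mathcal Z$ into the space $\mathcal H$ of blocks whose entries sum to zero. It is onto: if a block in $\mathcal H$ has row sums $r_i$, put $z_{ik}=(r_k-r_i)/|T|$ within $T$, and proceed likewise within $T^c$. Let $m=\dim\mathcal H=|T|(n-|T|)-1$.

Write $Z=K+L\eta$, where $K$ is the orthogonal projection of $Z$ to $\mathcal Z\cap\ker R$, $\eta=RZ$, and $L$ is linear. The Gaussian vectors $K$ and $\eta$ are independent, and their joint density is proportional to $e^{-|Z|^2/2}$. Substitute $\eta=\sigma y$, which gives the Jacobian $\sigma^m$, and put $Z_\sigma=K+\sigma Ly$. The set $T$ is closed exactly when
\begin{equation}\label{eq:event}
y+\sigma^{-2}R\big(\Phi(\sigma Z_\sigma)-\sigma Z_\sigma\big)>0\qquad\text{entrywise}.
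\end{equation}
For almost all $(K,y)$, the indicator of \eqref{eq:event} tends to that of $y+RQ(K)>0$. If \eqref{eq:event} holds, then each entry of $y$ exceeds $-C|Z_\sigma|^2$ by \eqref{eq:global}. The entries sum to zero, so $|y|\le C'|Z_\sigma|^2$ for a constant $C'$. As $|K|\le|Z_\sigma|$, on this event we have
\[
e^{-|Z_\sigma|^2/2}\le e^{-|K|^2/4-|y|/(4C')}.
\]
Let $\gamma_T$ be the density of $\eta$ at $0$. Dominated convergence gives
\begin{equation}\label{eq:limit}
\sigma^{-m}\Pr(T\text{ is closed})\ \longrightarrow\ \gamma_T\,\mathbb E\big[\operatorname{vol}_m\{y\in\mathcal H:\ y+RQ(K)>0\}\big]<\infty .
\end{equation}

\emph{Summation over $T$.} By Lemma \ref{lem:three}, a closed set has at most $n-3$ elements. If $2\le|T|\le n-3$, then $m\ge2n-5>n-2$, so these sets are negligible. Two different singletons cannot both be closed. By symmetry, $c_n$ is therefore $n$ times the limit \eqref{eq:limit} for $T=\{n\}$.

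For this set, $m=n-2$ and $K$ has zero last row. So $|K|^2$ has the chi-square distribution with $d$ degrees of freedom. By \eqref{eq:Q}, the entries of $RQ(K)$ sum to $|K|^2/n$. Hence the set in \eqref{eq:limit} is a simplex of volume $\sqrt{n-1}\,(|K|^2/n)^{n-2}/(n-2)!$. From $z_{nj}=\delta_{nj}-\frac1n\sum_k(\delta_{nk}-\delta_{jk})$ we find
\[
\operatorname{Cov}(z_{nj},z_{nk})=\frac{n-1}n\,\mathbf 1_{\{j=k\}}-\frac1n\qquad(j,k<n).
\]
On $\mathcal H$ this covariance is $(n-1)/n$ times the identity, so $\gamma_T=\big(n/(2\pi(n-1))\big)^{(n-2)/2}$. Finally, $\mathbb E|K|^{2(n-2)}=2^{n-2}\Gamma(d/2+n-2)/\Gamma(d/2)$. Multiplying these factors gives $c_n$.
\end{proof}

\subsection{Large matrices}

Let $\tau>1$, and let $\nu$ be a probability measure on $[1/\tau,\tau]$ that is invariant under $a\mapsto1/a$ and is not concentrated at $1$. Its mean $\mu$ exceeds $1$. The uniform distribution on Saaty's scale $\{1/9,\dots,1/2,1,2,\dots,9\}$ is an example. Write $D(\rho\|\nu)$ for the relative entropy. Among the probability measures on $[1/\tau,\tau]$, define
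\[
\mathcal F=\{\rho:\ \mean\rho\le\mu\cdot\min\supp\rho\},\qquad I=\inf_{\rho\in\mathcal F}D(\rho\|\nu).
\]
We use Sanov's theorem \cite[Theorem 6.2.10]{DZ}: the empirical measures of independent samples from $\nu$ satisfy the large deviation principle in the weak topology, with the lower semicontinuous convex rate function $D(\cdot\|\nu)$.

\begin{theorem}\label{thm:large}
Let the entries above the diagonal of $\A\in PCM_n$ be independent with distribution $\nu$, and let $p_n$ be the probability that the eigenvector is inefficient. Then $0<I<\infty$ and $\lim_{n\to\infty}\frac1n\log p_n=-I$.
\end{theorem}

\begin{proof}
The function $\min\supp\rho$ is upper semicontinuous, so $\mathcal F$ is compact and the infimum is attained. We have $\nu\notin\mathcal F$, because $\min\supp\nu<1$; hence $I>0$. Conditioning $\nu$ on $[s,\mu s)$ with $s=\min\supp\nu$ gives a member of $\mathcal F$; hence $I<\infty$.

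\emph{Approximation of the eigenvector.} Call $\A$ \emph{regular} if
\[
\Big|\sum_{i\in X,\,j\in Y}(a_{ij}-\mu)\Big|\le n^{7/4}\qquad\text{for all } X,Y\subseteq\{1,\dots,n\}.
\]
Apart from a diagonal contribution $O(n)$, each such sum consists of at most $\binom n2$ independent bounded terms of mean zero, one for each unordered pair. By Hoeffding's inequality \cite{Hoeffding}, regularity fails with probability at most $2\cdot4^ne^{-cn^{3/2}}$ for some $c>0$ and all large $n$. This is negligible in both bounds below.

Let $\A$ be regular and $\sum_iw_i=n$, so that $\tau^{-2}\le w_i\le\tau^2$. The vector $\w/\tau^2$ is a convex combination of indicator vectors. Splitting the rows according to sign, we get
\[
\sum_i|\lambda w_i-\mu n|=\sum_i\Big|\sum_j(a_{ij}-\mu)w_j\Big|\le2\tau^2n^{7/4}.
\]
Let $L_i$ be the empirical measure of the off-diagonal entries of row $i$. The last inequality and $\A\w=\lambda\w$ give, in turn,
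\begin{equation}\label{eq:approx}
\lambda=\mu n+O(n^{3/4}),\qquad\sum_i|w_i-1|=O(n^{3/4}),\qquad w_i=\frac{\mean L_i}{\mu}+O(n^{-1/4}),
\end{equation}
where the constants depend only on $\nu$ and $\tau$.

\emph{Upper bound.} Let $\A$ be regular, and let $T$ be closed with complement $U$. Add the inequalities $a_{ji}<w_j/w_i$ over $j\in U$ and $i\in T$. Regularity and \eqref{eq:approx} yield $\mu|T||U|\le|T||U|+O(n^{7/4})$, so $|T||U|=O(n^{7/4})$. A row of $\B$ indexed by $U$ shows that $\lambda\le n+\tau^3|U|$. Thus $|U|$ is at least a positive constant times $n$, and $|T|=O(n^{3/4})$.

Fix $i\in T$. All but $O(n^{7/8})$ indices $j$ belong to $U$ and satisfy $|w_j-1|\le n^{-1/8}$. For these indices,
\[
a_{ij}>\frac{w_i}{w_j}\ge\frac{\mean L_i}{\mu}-O(n^{-1/8}).
\]
Hence any weak limit $\rho$ of such measures $L_i$, as $n\to\infty$, has no mass below $\mean\rho/\mu$, so it lies in $\mathcal F$. By compactness, for any closed neighbourhood $\mathcal N$ of $\mathcal F$ and all large $n$, a regular matrix with an inefficient eigenvector has a row with $L_i\in\mathcal N$. The off-diagonal entries of a row are independent with distribution $\nu$. A union bound over the rows and Sanov's theorem give
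\[
\limsup\frac1n\log p_n\le-\inf_{\rho\in\mathcal N}D(\rho\|\nu).
\]
As $\mathcal N$ shrinks to $\mathcal F$, the infimum tends to $I$ by compactness and lower semicontinuity.

\emph{Lower bound.} First let $D(\rho\|\nu)<\infty$ and $s=\min\supp\rho$, and suppose that $\mean\rho<\mu(s-\varepsilon)$ for some $\varepsilon>0$. Consider the event that all off-diagonal entries of row $n$ are at least $s$ and $\mean L_n<\mu(s-\varepsilon)$. Sanov's theorem, applied to $\nu$ conditioned on $[s,\tau]$, shows that its probability is at least $e^{-nD(\rho\|\nu)-o(n)}$.

Independently of row $n$, and with probability $1-o(1)$ by Hoeffding's inequality, all row means of the leading $(n-1)\times(n-1)$ block are within $n^{-1/4}$ of $\mu$. If both events occur and $\A$ is regular, then \eqref{eq:approx} gives $w_j=1+o(1)$ uniformly for $j<n$, and $w_n\le s-\varepsilon+o(1)$. So $\{n\}$ is closed for large $n$, and $\liminf\frac1n\log p_n\ge-D(\rho\|\nu)$.

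Now let $\rho\in\mathcal F$ attain $I$, and put $s=\min\supp\rho$. Since $\rho$ is absolutely continuous with respect to $\nu$, we can condition $\nu$ on $[s,\mu s)$; call the result $\rho'$. For $0<\alpha<1$, the measure $(1-\alpha)\rho+\alpha\rho'$ has minimal support point $s$ and mean less than $\mu s$. Its relative entropy is at most $(1-\alpha)I+\alpha D(\rho'\|\nu)$. Apply the preceding bound to it and let $\alpha\to0$.
\end{proof}

\begin{example}
Let each judgment be $q$ or $1/q$ with equal probability, where $q>1$. A measure on these two points belongs to $\mathcal F$ if it is concentrated at $q$, or if it gives $q$ a mass of at most $p=(q-1)/(2q(q+1))$. Therefore $I=\log2+p\log p+(1-p)\log(1-p)$.
\end{example}

\section{Conclusions and open questions}\label{sec:concl}

\subsection{Conclusions}

Weak efficiency is only a part of what the eigenvalue equation implies. Theorem \ref{thm:main} gives all the restrictions that the eigenpair places on a dominating vector, and Theorem \ref{thm:digraph} gives all the restrictions that it places on the digraph. The possible correction of the eigenvector is at most linear in $\lambda-n$, with a sharp constant that does not depend on $n$. Theorem \ref{thm:pattern} decides when the positions and directions of the errors alone guarantee efficiency. Theorems \ref{thm:small} and \ref{thm:large} show that inefficiency is rare when the errors are small or the matrix is large, and they determine the rates.

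\subsection{Open questions}

Theorem \ref{thm:pattern} is a necessary and sufficient condition for patterns, not for individual matrices. An explicit criterion in terms of the entries of an arbitrary matrix, asked for in \cite{BF}, is still missing. A natural next step is to prescribe the order of the sizes of the perturbations too, as is done for three and four perturbed pairs in \cite{FP,FerConj}.

We know the exact bound for \emph{efficient} dominating vectors when the dominance is internal. For efficient vectors that dominate $\w$ but not internally, \eqref{eq:bound} remains valid, but we have not determined the best bound.

Theorem \ref{thm:large} assumes bounded entries. It would be interesting to find the probability of inefficiency for large matrices with lognormal errors of a fixed size.

\end{document}
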